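# Unbiased Black-Box Derivative Estimation for Fractionally Regular Performances through a Learned Push-Out

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Push-out and generalized likelihood ratio methods differentiate $\mathbb E\,\varphi(g(X,\theta))$ for discontinuous $\varphi$, but they need the change of variables $g$ and its derivatives. We give conditions under which it is enough that $g$ exists. Suppose that the inputs are uniform on an $n$-dimensional cube and can be set by the experimenter, that the performance is mean-square Hölder of order $\beta>0$ up to the boundary, and that the velocity field of $g$ has $k$ bounded derivatives, with $(k+1)\beta>3$. From bounds on these quantities and values of the composite $\varphi\circ g$ alone, we construct an unbiased derivative estimator whose variance times expected number of runs is polynomial in $n$ and the bounds. The discontinuity set may be fractal, and the Leibniz surface term is included. We also prove two minimax lower bounds for these classes. If $\beta<1$ and $n$ is large, no method that chooses its runs in advance attains the canonical rate. If $n,k\ge2$ and $4k(k+8)\beta<1$, no black-box method attains it.

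## 1 INTRODUCTION

Let $\psi(X,\theta)$ be the output of a simulation whose random numbers $X$ are uniform on $\Omega=(0,1)^n$, with parameter $\theta\in\Theta=(-1,1)$. The quantity to be estimated is $F'(0)$, where
$$F(\theta)=\mathbb E\,\psi(X,\theta)=\int_\Omega\psi(x,\theta)\,dx .$$
When $\psi$ has jumps, its pathwise derivative is generally biased. The push-out method (Rubinstein 1992) and the generalized likelihood ratio (GLR) method (Peng et al. 2018) avoid the bias by writing $\psi=\varphi\circ g$, where $g$ is smooth with invertible Jacobian $J_g$ and $\varphi$ does not involve $\theta$. Ren and Fu (2024) use the Leibniz rule to account for the boundary of $\Omega$; see also Puchhammer and L'Ecuyer (2022) and Ren, Fu, and L'Ecuyer (2025). For uniform inputs, and under a hypothesis on boundary values, their formula is
$$F'(\theta)=\int_\Omega\psi\,\operatorname{div}v\,dx-\int_{\partial\Omega}\psi\,v\cdot\vec n\,ds,\qquad v=-J_g^{-1}\partial_\theta g. \tag{1}$$

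Formula (1) asks very little of $\varphi$, but someone must find $g$ and differentiate it. Other unbiased methods need comparable knowledge. Smoothed perturbation analysis needs a suitable conditioning (Fu and Hu 1997). The automatic method of Lakshtanov (2026) reads the branch conditions from the program. Scheffler et al. (2026) allow unknown discontinuities, but their parameter is the mean of a Gaussian input, so the push-out is known.

If only values of $\psi$ are available, the usual choice is a finite difference. With $N$ runs, central differences have root mean square error of order $N^{-1/3}$. For a performance with jumps, common random numbers (CRN) improve this to $N^{-2/5}$, still short of the canonical rate $N^{-1/2}$ (Glynn 1989; L'Ecuyer and Perron 1994). For minimax properties and calibration of finite differences, see Lam, Li, and Zhang (2021) and Li, Lam, and Peng (2026). We ask whether the benefits of a push-out can be had when neither $g$ nor $\varphi$ is known.

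A toy example shows why this might be possible. Take $n=1$ and $\psi(x,\theta)=\mathbf 1\{x-c\theta\in A\}$, where the speed $c$ and the set $A$ are unknown. If $\mathbf 1_A$ is constant near $0$ and near $1$, then
$$F(\theta)=\int_{-c\theta}^{1-c\theta}\mathbf 1_A(y)\,dy,\qquad F'(0)=c\,(\mathbf 1_A(0)-\mathbf 1_A(1)).$$
The CRN quotient with step $h$ has variance of order $1/h$ for a single jump, and can be much worse for a rough set. Yet the runs at $(x,0)$ and $(x+ch,h)$ agree exactly. Moreover, every local average $\bar\psi$ of $\psi$ satisfies $\partial_\theta\bar\psi+c\,\partial_x\bar\psi=0$. This equation is linear in $c$, so $c$ can be fitted by regression without locating any jump.

In general the speed is a vector field $v$, and two obstacles appear. Learning a field on the whole cube suffers from the curse of dimensionality. Also, $v$ is not identifiable, because motion along a level set of $\psi$ cannot be seen, so separate local fits need not agree. We avoid both obstacles by expanding $F'(0)$ in high-order differences and estimating each difference in its own small random window. Within a window, a polynomial field is accurate enough. The high order of the difference absorbs the cost of localization, and no two fits ever have to be reconciled.

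Several ingredients are classical. Local least-squares estimation of motion is due to Lucas and Kanade (1981). The commutator estimate is of the kind used by DiPerna and Lions (1989), and the final randomization is that of McLeish (2011) and Rhee and Glynn (2015). The closest uses of a change of variables are by Fries and Joshi (2008), who combine finite differences with a known constraint function, and by Loubet, Holzschuch, and Jakob (2019) and Bangaru, Li, and Durand (2020), who build velocity fields from auxiliary samples and derivatives of a scene's geometry. Here the field is inferred from scalar outputs alone.

Section 2 constructs the estimator, assuming mean-square Hölder regularity of $\psi$ and enough smoothness of $v$. Section 3 shows that adaptive sampling is needed in high dimension, and that some trade-off between the two regularities is unavoidable. Section 4 verifies the assumptions for a family of examples, and Section 5 concludes.

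## 2 LEARNING THE PUSH-OUT FROM SIMULATION OUTPUT

We write $|\cdot|$ for the maximum norm of a vector and for the volume of a set, and $\delta(x)$ for the distance from $x$ to $\partial\Omega$. Fix an integer $k\ge2$ and numbers $\beta\in(0,1]$ and $B\ge1$. Let $\mathcal M=\mathcal M(n,k,\beta,B)$ be the class of Borel functions $\psi:\Omega\times\Theta\to[-B,B]$ with the following properties.

- **(A1) A push-out exists.** There is a $C^k$ field $v:\Omega\times\Theta\to\mathbb R^n$ whose partial derivatives of each order $i=0,\dots,k$ are bounded by $B\delta(x)^{-i}$. For every $\zeta\in C_c^1(\Omega)$, the integral $\int\zeta\psi\,dx$ is $C^1$ in $\theta$, and
$$\frac d{d\theta}\int\zeta\psi\,dx=\int\psi\operatorname{div}(\zeta v)\,dx. \tag{2}$$
- **(A2) Fractional regularity up to the boundary.** Whenever $0<\lambda<d$, $|y|\le\lambda$ and $|\theta'-\theta|\le\lambda$,
$$\int_{d\le\delta(x)\le2d}\big(\psi(x+y,\theta')-\psi(x,\theta)\big)^2dx\le B^2d\,\lambda^{2\beta}.$$

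Identity (2) holds for $\psi=\varphi\circ g$ if $\varphi$ is bounded and Borel, $J_g$ has full row rank, and $J_gv=-\partial_\theta g$. For smooth $\varphi$ it is an integration by parts. The general case follows by local $L^1$ approximation, because $g$ maps Lebesgue measure on $\operatorname{supp}\zeta$ to a measure whose density is bounded locally uniformly in $\theta$.

Condition (A2) permits jumps when $\beta\le1/2$. Imposing it layer by layer prevents roughness from concentrating on $\partial\Omega$. In this respect it plays the role of the boundary hypothesis in Theorem 2 of Ren and Fu (2024).

A *black-box method* knows $(n,k,\beta,B)$. It chooses points $(x,\theta)$ sequentially, possibly at random, and observes the values $\psi(x,\theta)$. Each evaluation is a *run*. We count runs and treat all other computation as exact.

**Theorem 1** *Suppose that $(k+1)\beta>3$. There is a black-box estimator $\widehat D$, using one run in expectation, such that for every $\psi\in\mathcal M$ the derivative $F'(0)$ exists and*
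$$\mathbb E\widehat D=F'(0),\qquad \mathbb E\widehat D^{\,2}\le C(nB)^C,$$
*where $C$ depends only on $k$ and $\beta$.*

The expected cost of one run is a normalization obtained by thinning. What matters is the product of cost and variance. Averages of independent copies converge at the canonical rate and satisfy the central limit theorem. The required smoothness does not depend on $n$: for $\beta=1/2$, the value $k=6$ suffices in every dimension.

The rest of this section gives the construction. In it and in its proofs, $C$ denotes a constant depending only on $(k,\beta)$, and $P$ a quantity bounded by $C(nB)^C$. Both may change from line to line.

### Boundary layers

The surface term in (1) can be a rough function of $\theta$, so $F$ need not have higher derivatives. We first split $F$ into smooth parts. Let $S$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $j\ge0$, set
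$$d_j=\frac{2^{-j}}{16n},\qquad \Pi_j(x)=\prod_{i=1}^nS\Big(\frac{x_i}{d_j}-1\Big)S\Big(\frac{1-x_i}{d_j}-1\Big),\qquad w_j=\Pi_j-\Pi_{j-1},$$
with $\Pi_{-1}=0$. The $w_j$ form a partition of unity on $\Omega$, and their partial derivatives of order $i\le k$ are bounded by $Cd_j^{-i}$. Put
$$F_j(\theta)=\int w_j\psi\,dx,\qquad A_0=\{\delta\ge d_0/2\},\qquad A_j=\{d_j/2\le\delta\le5d_j\}\quad(j\ge1).$$
The set $A_j$ contains the $d_j/2$-neighborhood of $\operatorname{supp}w_j$, and $d_j\le|A_j|\le16nd_j$.

Let $D_hf=h^{-1}\sum_{i=0}^{k-1}c_if(ih)$ be the formula for $f'(0)$ that is exact on polynomials of degree less than $k$. Then $(D_h-D_{2h})f=h^{-1}\sum_{i=0}^{2k-2}c_i'f(ih)$ vanishes on those polynomials, so
$$\Big|\sum_ic_i'f(ih)\Big|\le Ch^k\sup_{[0,2kh]}|f^{(k)}|. \tag{3}$$
Set $h_{j,\ell}=d_j2^{-\ell}$ and $\ell_j=\ell_*+\lceil\beta j/2\rceil$. The integer $\ell_*$ is fixed below and satisfies $4k\le2^{\ell_*}\le P$. With $Z$ uniform on $A_j$, define the ordinary CRN estimator
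$$T_{j,\ell_j}=|A_j|\,w_j(Z)\,D_{h_{j,\ell_j}}\psi(Z,\cdot).$$

**Proposition 1** *For $\psi\in\mathcal M$, the function $F$ is $C^1$, and*
$$F'(0)=\sum_{j\ge0}\Big(\mathbb ET_{j,\ell_j}+\sum_{\ell>\ell_j}(D_{h_{j,\ell}}-D_{2h_{j,\ell}})F_j\Big). \tag{4}$$
*Moreover, $T_{j,\ell_j}$ uses $k$ runs and $\mathbb ET_{j,\ell_j}^2\le P2^{-\beta j}$.*

The proofs of the propositions are in the Appendix. For the terms with $\ell>\ell_j$, CRN gives only a second-moment bound of order $2^{2(1-\beta)\ell}$. These terms need a better coupling.

### A random window

Fix $j$ and $\ell>\ell_j$, and put $\epsilon=2^{-\ell}$. Define $\gamma>0$ and the remaining parameters by
$$k+1=\frac{3(1+\gamma)}\beta+2\gamma,\qquad \epsilon r^k=\epsilon^{(1+\gamma)/\beta},\qquad \eta=\frac\epsilon r,\qquad \tau=\eta r^k,\qquad m=\lceil r^{-4k}\epsilon^{-2-2\gamma}\rceil .$$
A positive $\gamma$ exists because $(k+1)\beta>3$. Both $r$ and $\eta$ are positive powers of $\epsilon$. The window has scale $\rho=rd_j$. In window units, $\eta$ is the difference step and $\tau$ is a smoothing radius. Direct substitution gives
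$$\rho\eta=h_{j,\ell},\qquad(\rho\tau)^\beta\le\epsilon^{1+\gamma},\qquad \frac{\eta^2}{\tau^2\sqrt m}\le\epsilon^{1+\gamma},\qquad m\eta^{2k}\le2\epsilon^{2+2\gamma}. \tag{5}$$

Let $K_i=[-n-i,n+i]^n$ and $\chi(y)=\prod_iS(2(n+y_i))S(2(n-y_i))$. Then $\chi$ is supported in $K_0$, and $|K_2|\le15\int\chi$ for every $n$. Draw $Z$ uniformly from $A_j$ and set
$$u(y,t)=\psi(Z+\rho y,\rho t),\qquad \zeta(y)=\frac{|K_1|}{\int\chi}\,\chi(y)\,w_j(Z+\rho y).$$

Let $\mathcal P$ be the set of polynomial maps $p:\mathbb R^{n+1}\to\mathbb R^n$ of degree less than $k$ whose coefficients have root mean square at most $B$. This is a Euclidean ball of dimension at most $P$. Choose $P_0\in[1,P]$ to bound $|p|$ and $|\operatorname{div}_yp|$ on $K_2\times[0,1]$ for all $p\in\mathcal P$. We take $\ell_*$ to be the least integer such that
$$\epsilon\le\frac1{4k},\qquad r\le\frac1{4(n+3)},\qquad 2k\eta\le\frac1{2P_0}\qquad\text{for all }\ell\ge\ell_*. \tag{6}$$
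Then $2^{\ell_*}\le P$, and $u$ is defined on $K_3\times[-1,2]$.

### Fitting the velocity

Let $\kappa$ be the product density on $(-1,1)^{n+1}$ whose factors are proportional to $\exp(-1/(1-e_i^2))$. Draw $\xi$ uniformly from $K_2\times[0,2k\eta]$, and draw $e,e'$ independently from $\kappa$. Three runs produce
$$\Gamma=-\frac{u(\xi+\tau e)-u(\xi)}\tau\,\nabla\log\kappa(e)$$
and the corresponding vector $\Gamma'$ formed with $e'$. Given $(Z,\xi)$, these are independent unbiased estimates of the gradient, in $(y,t)$, of a smoothed version of $u$.

Repeat this $m$ times with the same $Z$. Let $\hat p\in\mathcal P$ minimize the quadratic function
$$\widehat L(p)=\frac1m\sum_{i=1}^m\big(\Gamma_i\cdot(p(\xi_i),1)\big)\big(\Gamma_i'\cdot(p(\xi_i),1)\big),$$
breaking ties lexicographically. Let $\Phi_t$ be the flow of $\dot y=\hat p(y,t)$ from time $0$, and let $J_t$ be its Jacobian determinant. By (6), for $0\le t\le2k\eta$,
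$$K_0\subset\Phi_t(K_1)\subset K_2,\qquad \tfrac12\le J_t\le2\ \text{ on }K_1. \tag{7}$$

**Proposition 2** *Under the hypotheses of Theorem 1, let $Y$ be uniform on $K_1$ and independent of $(Z,\hat p)$. For $0\le t\le2k\eta$,*
$$\mathbb E\big(u(\Phi_tY,t)-u(Y,0)\big)^2\le P\epsilon^{2+2\gamma}.$$

The proposition does not say that $\hat p$ is close to the true field. It says that the output is nearly constant along the fitted flow, which is all that we use.

### Differences along the fitted flow

With fresh independent points $Y_1,\dots,Y_m$, uniform on $K_1$, define
$$H(y)=\sum_{i=0}^{2k-2}c_i'\,\zeta(\Phi_{i\eta}y)\,J_{i\eta}(y)\,u(\Phi_{i\eta}y,i\eta),\qquad T_{j,\ell}=\frac{|A_j|}{h_{j,\ell}}\cdot\frac1m\sum_{l=1}^mH(Y_l).$$

**Proposition 3** *Under the hypotheses of Theorem 1, for $\ell>\ell_j$ the estimator $T_{j,\ell}$ uses $(2k+2)m$ runs in total, and*
$$\mathbb ET_{j,\ell}=(D_{h_{j,\ell}}-D_{2h_{j,\ell}})F_j,\qquad \mathbb ET_{j,\ell}^2\le P\,2^{-2\gamma\ell}/m.$$

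*Proof of Theorem 1.* Let $N_{j,\ell}$ be the number of runs used by $T_{j,\ell}$. Put $s_{j,\ell_j}=2^{-\beta j/2}$, and $s_{j,\ell}=2^{-\gamma\ell}$ for $\ell>\ell_j$. Since $\ell_j\ge\beta j/2$, the sum $\Sigma$ of all these numbers is at most $C$. Propositions 1 and 3 give $\mathbb ET_{j,\ell}^2\le Ps_{j,\ell}^2/N_{j,\ell}$.

Select $(j,\ell)$ with probability $\pi_{j,\ell}=s_{j,\ell}/(\Sigma N_{j,\ell})$ and return $\widehat D=T_{j,\ell}/\pi_{j,\ell}$. With the remaining probability, return $0$. The expected number of runs is $\sum\pi_{j,\ell}N_{j,\ell}=1$, and $\mathbb E\widehat D^{\,2}\le P\Sigma^2$. Finally, $\sum\mathbb E|T_{j,\ell}|<\infty$, so (4) gives $\mathbb E\widehat D=F'(0)$. $\square$

## 3 LIMITS OF BLACK-BOX ESTIMATION

Let $R_N$ be the infimum of the worst-case root mean square error over $\mathcal M$, taken over black-box methods that use at most $N$ runs in expectation on every member of $\mathcal M$. Theorem 1 gives $R_N\le C(nB)^CN^{-1/2}$ when $(k+1)\beta>3$.

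Define $R_N^{\mathrm{non}}$ in the same way for *nonadaptive* methods, for which the number and locations of the runs do not depend on the outputs. These include differences of any order combined with CRN, stratification or randomized quasi-Monte Carlo, followed by arbitrary processing of the results.

**Theorem 2** *Let $n,k\ge2$ and $0<\beta<\alpha<1$. There is $c>0$ such that, for all large $N$,*
$$R_N^{\mathrm{non}}\ge c\,N^{-\frac{k\,(1+4\alpha/(n-1))}{2(k+1-\alpha)}}.$$
*In particular, if $n>1+4k\beta/(1-\beta)$, no nonadaptive method attains the canonical rate uniformly on $\mathcal M$.*

For $k=2$ and $\beta=1/2$, the exponent tends to the classical CRN value $2/5$ as $n\to\infty$ and $\alpha\downarrow\beta$. For $k=6$, $\beta=1/2$ and $n\ge26$, Theorems 1 and 2 separate adaptive from nonadaptive methods by a power of $N$.

Formula (1) needs no fractional regularity of $\varphi$ in the interior. The next theorem shows that black-box methods do need it.

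**Theorem 3** *Let $n,k\ge2$ and $0<\beta<\alpha\le1/(8(k+8))$. There is $c>0$ such that, for all large $N$,*
$$R_N\ge c\,N^{-\frac{k\,(1+4(k+8)\alpha)}{2k+2}}.$$
*In particular, if $4k(k+8)\beta<1$, no black-box method attains the canonical rate uniformly on $\mathcal M$, and no unbiased black-box estimator has uniformly bounded variance and expected cost there.*

If (A2) is dropped, $\alpha$ can be taken arbitrarily small. No uniform rate exponent above $k/(2k+2)$ is then possible. This is the exponent for differentiating a $C^{k+1}$ function observed with independent noise.

Both proofs are in the Appendix. They use performances proportional to
$$x_1+a(\theta)+W(x'+b(\theta)),$$
where $x'$ consists of inputs other than $x_1$ and $W$ is a rough periodic function. The term $W$ contributes nothing to $F'$, but it acts as noise unless the method can follow its motion $b$. These are lower bounds for the whole class $\mathcal M$, and they make no claim about its piecewise smooth members.

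## 4 EXAMPLE

Let $n\ge2$ and $M\ge1$. Let $g:\Omega\times\Theta\to\mathbb R$ be $C^{k+1}$, with partial derivatives of orders $1,\dots,k+1$ bounded by $M$ and with $\partial_{x_1}g,\partial_{x_2}g\ge1/M$. Let $\varphi$ be a Borel function such that
$$|\varphi|\le M,\qquad \|\varphi(\cdot+y)-\varphi\|_{L^2(\mathbb R)}\le M|y|^\beta\quad\text{for all }y.$$
We check that $\psi=\varphi\circ g$ belongs to $\mathcal M$ with $B=O(n^{3/2})$, for fixed $k$ and $M$.

Condition (A1) holds with $v=(-\partial_\theta g/\partial_{x_1}g,0,\dots,0)$. For (A2), cover $\{\delta\le3d\}$ by $2n$ slabs of width at most $3d$. In each slab, integrate first in $x_1$ or $x_2$, choosing one that runs parallel to the slab. This gives
$$\int_{\delta\le3d}f(g(x,\theta))\,dx\le6ndM\int_{\mathbb R}f\qquad(f\ge0).$$
A mollification $\varphi_\lambda$ at scale $\lambda$ satisfies $\|\varphi-\varphi_\lambda\|_2=O(\lambda^\beta)$ and $\|\varphi_\lambda'\|_2=O(\lambda^{\beta-1})$. Apply the last display to $(\varphi-\varphi_\lambda)^2$ at the two ends of the segment from $(x,\theta)$ to $(x+y,\theta')$, and to $(\varphi_\lambda')^2$ along it. When the segment is parameterized by $[0,1]$, the derivative of $g$ along it is at most $(n+1)M\lambda$. Condition (A2) follows.

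| $\varphi(y)$ | Discontinuity set | $\beta$ | Sufficient $k$ |
|---|---|---|---|
| $\mathbf 1\{y\le0\}$ | one point | $1/2$ | $6$ |
| $\mathbf 1\{0<y<1,\ \lfloor1/y\rfloor\text{ even}\}$ | a sequence and its limit | $1/4$ | $12$ |
| indicator of the gaps removed at odd stages of the middle-thirds construction | the Cantor set | $\frac12(1-\log_32)$ | $16$ |

In each row, the $\lambda$-neighborhood of the discontinuity set has length $O(\lambda^{2\beta})$, which gives the stated $\beta$. Theorem 1 therefore applies with a bound polynomial in $n$, although each run reveals a single bit.

## 5 CONCLUSION

Under (A1), (A2) and $(k+1)\beta>3$, a push-out can be used without being known. Simulation outputs alone give an unbiased estimator of the full derivative, including its boundary contribution, at the canonical rate and with polynomial dependence on $n$ and $B$. For $\beta<1$ and large $n$, this requires adaptive runs.

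The exact threshold remains open. As $\beta\downarrow0$, smoothness of order $1/\beta$ is sufficient and smoothness of order $1/\sqrt\beta$ is necessary. The construction also assumes exact arithmetic and known bounds. Its constants have not been optimized, and it has not been tested numerically.

## APPENDIX

### Two consequences of the assumptions

Let $Z$ be uniform on $A_j$. If $|x|\le d_j/4$ and $\max(|y|,|\theta'-\theta|)\le\lambda<d_j/4$, then
$$\mathbb E\big(\psi(Z+x+y,\theta')-\psi(Z+x,\theta)\big)^2\le8B^2\lambda^{2\beta}. \tag{8}$$
For $j\ge1$, sum (A2) over $d=d_j/4,d_j/2,\dots,4d_j$ and use $|A_j|\ge d_j$. For $j=0$, sum over all $d=2^id_0/4\le1/2$ with $i\ge0$ and use $|A_0|\ge15/16$.

Next, boundedness and (A1) make $\theta\mapsto\psi(\cdot,\theta)$ weakly continuous in $L^2$. The product rule therefore extends (2) to $C^1$ functions $\phi(x,\theta)$ whose $x$-support lies in a fixed compact subset of $\Omega$:
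$$\frac d{d\theta}\int\phi\psi\,dx=\int\psi\,\mathcal L_v\phi\,dx,\qquad \mathcal L_v\phi=\partial_\theta\phi+\operatorname{div}(\phi v). \tag{9}$$
The same identity holds for $u$ and $\tilde v(y,t)=v(Z+\rho y,\rho t)$, since space and time are scaled equally. On $K_3\times[-1,2]$ we have $\delta(Z+\rho y)\ge d_j/4$. Hence the partial derivatives of $\tilde v$ of order $i\le k$ are bounded there by $B(4r)^i$.

### Proof of Proposition 1

Let $\bar\psi$ be the convolution of $\psi(\cdot,\theta)$ with the $n$-dimensional version of $\kappa$ at scale $d_j/8$. By (8),
$$\|\psi-\bar\psi\|_{L^1(A_j)}\le Pd_j^{1+\beta},\qquad\|\nabla\bar\psi\|_{L^1(A_j)}\le Pd_j^\beta.$$
By (2) and integration by parts,
$$F_j'=\int(\psi-\bar\psi)\operatorname{div}(w_jv)\,dx-\int w_j\,v\cdot\nabla\bar\psi\,dx.$$
Since $|\operatorname{div}(w_jv)|\le P/d_j$, we obtain $|F_j'|\le Pd_j^\beta$ uniformly on $\Theta$. Thus $F=\sum F_j$ is $C^1$ and can be differentiated termwise.

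We have $\mathbb ET_{j,\ell_j}=D_{h_{j,\ell_j}}F_j$, and $D_hF_j\to F_j'(0)$ as $h\to0$. Telescoping proves (4). Finally, $\sum c_i=0$, so (8) with $h=h_{j,\ell_j}$ gives
$$\mathbb ET_{j,\ell_j}^2\le P\,|A_j|^2h^{2\beta-2}\le P\,2^{2\ell_j}d_j^{2\beta}\le P2^{-\beta j}.\qquad\square$$

### Proof of Proposition 2

For $\xi\in K_2\times[0,2k\eta]$, write $\Delta_e=u(\xi+\tau e)-u(\xi)$ and define
$$u_\tau(\xi)=\int u(\xi+\tau e)\kappa(e)\,de,\qquad \omega(\xi)^2=\int\Delta_e^2\,\big(1+|\nabla\log\kappa(e)|^2\big)\kappa(e)\,de.$$
We have $\omega\le P$. By (8) and (5), for each fixed $\xi$,
$$\mathbb E\,\omega(\xi)^2\le P\epsilon^{2+2\gamma}. \tag{10}$$
The function $u_\tau$ is smooth, and
$$\nabla u_\tau(\xi)=-\tau^{-1}\int\Delta_e\nabla\kappa\,de=\mathbb E[\Gamma\mid Z,\xi].$$
Consequently,
$$|u_\tau-u|\le\omega,\qquad|\nabla u_\tau|\le\omega/\tau,\qquad\mathbb E\big[|\Gamma|^2\mid Z,\xi\big]\le\omega^2/\tau^2. \tag{11}$$
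Write $\langle\cdot\rangle$ for the average over $\xi\in K_2\times[0,2k\eta]$, and put
$$L(p)=\big\langle((p,1)\cdot\nabla u_\tau)^2\big\rangle=\mathbb E[\widehat L(p)\mid Z].$$

*Step 1: some polynomial has small loss.* Let $V=(\tilde v,1)$. Integrating (9) in time gives $\int u\operatorname{div}_{y,t}(\phi V)=0$ for compactly supported $\phi$. The same identity holds with $u$ replaced by a constant. Taking $\phi=\kappa((\cdot-\xi)/\tau)$ yields
$$\int\Delta_e\Big(\tau^{-1}\nabla\kappa(e)\cdot V(\xi+\tau e)+\kappa(e)\operatorname{div}V(\xi+\tau e)\Big)de=0.$$
Adding this to the formula for $V(\xi)\cdot\nabla u_\tau(\xi)$ gives
$$V(\xi)\cdot\nabla u_\tau(\xi)=\int\Delta_e\Big(\nabla\kappa(e)\cdot\frac{V(\xi+\tau e)-V(\xi)}\tau+\kappa(e)\operatorname{div}V(\xi+\tau e)\Big)de.$$
Hence $|V\cdot\nabla u_\tau|\le P\omega$.

Let $p^*$ be the Taylor polynomial of $\tilde v$ of degree $k-1$ at the origin. Its coefficients are bounded by $B$, so $p^*\in\mathcal P$. Also, $|p^*-\tilde v|\le Pr^k$ on $K_2\times[0,1]$. Since $r^k/\tau=1/\eta\ge1$, (11) gives
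$$\eta^2L(p^*)\le P\langle\omega^2\rangle. \tag{12}$$

*Step 2: the fitted polynomial has small loss.* The difference $\widehat L-L$ is a quadratic polynomial in the coefficients of $p$, with at most $P$ terms. Given $Z$, each of its coefficients is a centered average of $m$ independent variables whose absolute values are at most $P|\Gamma_i||\Gamma_i'|$. Using (11), conditional independence and $\omega^4\le P\omega^2$, we get
$$\mathbb E\Big[\sup_{\mathcal P}|\widehat L-L|\ \Big|\ Z\Big]\le\frac{P\langle\omega^2\rangle^{1/2}}{\tau^2\sqrt m}.$$
Now $L(\hat p)\le L(p^*)+2\sup_{\mathcal P}|\widehat L-L|$. By (12), (10) and (5),
$$\eta^2\,\mathbb EL(\hat p)\le P\epsilon^{2+2\gamma}. \tag{13}$$

*Step 3: integration along the flow.* By the chain rule for $u_\tau$,
$$|u(\Phi_tY,t)-u(Y,0)|\le\omega(\Phi_tY,t)+\omega(Y,0)+\int_0^t\big|(\hat p,1)\cdot\nabla u_\tau\big|(\Phi_sY,s)\,ds.$$
By (7), the conditional density of $\Phi_sY$ given $(Z,\hat p)$ is at most a constant times the uniform density on $K_2$. The first two terms are therefore controlled in mean square by (10). By the Cauchy–Schwarz inequality, the third has mean square at most $C\eta^2\,\mathbb EL(\hat p)$, and (13) completes the proof. $\square$

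### Proof of Proposition 3

The fit uses $3m$ runs and the differences use $(2k-1)m$. Let
$$G(t)=|K_1|^{-1}\int\zeta(y)u(y,t)\,dy.$$
For $y\in K_0$, the set $A_j+\rho y$ contains $\operatorname{supp}w_j$. Fubini's theorem therefore gives $|A_j|\,\mathbb EG(t)=F_j(\rho t)$. By (7) and a change of variables,
$$\mathbb E[H(Y)\mid Z,\hat p]=\sum_ic_i'G(i\eta), \tag{14}$$
whatever the value of $\hat p$. This proves the formula for the mean.

Applying (9) $k$ times gives $G^{(k)}=|K_1|^{-1}\int u\,\mathcal L_{\tilde v}^k\zeta\,dy$. The function $\mathcal L_{\tilde v}^k\zeta$ is a sum of at most $Cn^k$ products of derivatives of $\zeta$ and $\tilde v$ of order at most $k$. Thus $|G^{(k)}|\le P$. By (3), the conditional mean (14) is at most $P\eta^k$ in absolute value.

Put $q_t(y)=\zeta(\Phi_ty)J_t(y)$. Liouville's formula gives
$$\partial_t^kq_t(y)=(\mathcal L_{\hat p}^k\zeta)(\Phi_ty,t)\,J_t(y),$$
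which is bounded by $P$. Decompose
$$H(y)=u(y,0)\sum_ic_i'q_{i\eta}(y)+\sum_ic_i'q_{i\eta}(y)\big(u(\Phi_{i\eta}y,i\eta)-u(y,0)\big).$$
By (3) and Proposition 2, $\mathbb EH(Y)^2\le P(\eta^{2k}+\epsilon^{2+2\gamma})$. The $H(Y_l)$ are independent given $(Z,\hat p)$, so
$$\mathbb E\Big(\frac1m\sum_lH(Y_l)\Big)^2\le P\Big(\eta^{2k}+\frac{\epsilon^{2+2\gamma}}m\Big)\le\frac{P\epsilon^{2+2\gamma}}m,$$
where the last step uses (5). Multiplying by $(|A_j|/h_{j,\ell})^2\le(16n/\epsilon)^2$ gives the result. $\square$

### A testing problem for the lower bounds

From here on, $c$ and $C$ may depend on $n,k,\alpha,\beta$, but not on $N$. We use the standard reduction to testing between two priors (Tsybakov 2009).

Let $1\le q\le n-1$, and let $\lambda_1>\lambda_2>\cdots$ be negative integer powers of $2$. On the torus $\mathbb R^q/\mathbb Z^q$, place independent standard normal variables at the nodes of the grid of mesh $\lambda_i$, independently for each $i$. Let $W_i$ be $\lambda_i^\alpha$ times their multilinear interpolant, and let $W=\sum_iW_i$. Distances between arguments of $W$ are taken on the torus.

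Let $\mathcal G$ be the event that, for every $i$, all normal variables at level $i$ have absolute value at most $\lambda_i^{-(\alpha-\beta)/2}$. A union bound gives $\mathbb P(\mathcal G)\to1$ as $\lambda_1\to0$. On $\mathcal G$,
$$|W_i|\le\lambda_i^{(\alpha+\beta)/2},\qquad\operatorname{Lip}(W_i)\le2q\,\lambda_i^{(\alpha+\beta)/2-1}. \tag{15}$$
For small $\lambda_1$, it follows that $|W|\le1$ and $|W(y)-W(y')|\le|y-y'|^\beta$ on $\mathcal G$.

Let $b:\Theta\to\mathbb R^q$ be independent of $W$, with continuous derivatives of orders $1,\dots,k+1$ bounded by $1$. For $h\in(0,1]$ and $\sigma\in\{0,1\}$, put
$$\psi_\sigma(x,\theta)=\frac{x_1+\sigma a(\theta)+W(x'+b(\theta))}{6\sqrt n},\qquad a(\theta)=h^{k+1}\sin(\theta/h),\qquad x'=(x_2,\dots,x_{q+1}).$$
On $\mathcal G$, this function belongs to $\mathcal M(n,k,\beta,1)$. Indeed, (A1) holds with $v=-(\sigma a',b',0,\dots,0)$. In (A2), the increments are at most $4\lambda^\beta/(6\sqrt n)$ and the layer has volume at most $2nd$. By periodicity, $F'(0)=\sigma h^k/(6\sqrt n)$.

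A run is equivalent to observing $\sigma a(\theta)+W(y)$, where $y=x'+b(\theta)$. Suppose that, for every deterministic method with at most $100N$ runs, the laws of the observations under $\sigma=0$ and $\sigma=1$ have total variation distance at most $1/2$. Then $R_N\ge ch^k$. To see this, take a method with worst-case error $R$ and expected cost at most $N$, and stop it after $100N$ runs. By Markov's inequality, under either prior it finishes with error at most $10R$ with probability at least $0.97$. If $20R<h^k/(6\sqrt n)$, this contradicts the total variation bound.

The same reduction applies within the nonadaptive methods. Below we rename $100N$ as $N$, which changes only constants.

**Lemma 1** *A deterministic procedure chooses at most $N$ pairs $(y_j,z_j)$, each as a function of the previous answers. It receives $W(y_j)$ under $\mathbb P_0$ and $W(y_j)+z_j$ under $\mathbb P_1$. Given nonnegative numbers $\Delta_i\to0$, call the sequence admissible if $|z_j|\le\Delta_0$ for all $j$ and*
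$$|y_j-y_l|\le2\lambda_i\ \Longrightarrow\ |z_j-z_l|\le\Delta_i\qquad\text{for all }j,l\text{ and }i\ge1.$$
*Then the total variation distance between the two laws of the answers is at most*
$$\mathbb P_0(\text{not admissible})+\Lambda/2,\qquad\Lambda^2=2^qN\sum_{i\ge1}\Delta_{i-1}^2\lambda_i^{-2\alpha}.$$

*Proof.* We first show that the values $z_j$ of an admissible sequence can be produced by shifting the normal variables by a vector of $\ell^2$ norm at most $\Lambda$.

At level $i$, call a node active if it is a vertex of a half-open cell containing some $y_l$, and assign it the value $z_l$ for one such $l$. There are at most $2^qN$ active nodes. Let $\phi_i$ be the multilinear interpolant on the occupied cells, and let $\phi_0=0$. By admissibility, $|\phi_i-z_j|\le\Delta_i$ on the closure of the cell containing $y_j$.

The grids are nested. Hence $\phi_i-\phi_{i-1}$ is multilinear on each occupied cell of level $i$, and its values at active nodes are bounded by $\Delta_{i-1}$. Shift the variable at each active node by this value divided by $\lambda_i^\alpha$. The total shift $\mathbf c$ has norm at most $\Lambda$, and its effect at $y_j$ telescopes to $z_j$.

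Now stop the procedure just before it first violates admissibility. Let $\mathbf e_j\in\ell^2$ be the coefficient vector of the linear functional $W(y_j)$, and let $\mathbf e_j^\perp$ be its component orthogonal to the earlier ones. Given the past, the next answer is normal with variance $\|\mathbf e_j^\perp\|^2$ under both laws. The two means differ by $\mathbf e_j^\perp\cdot\mathbf c$, for any shift $\mathbf c$ that reproduces $z_1,\dots,z_j$.

Along each path, take the shift constructed for the whole stopped sequence. Bessel's inequality bounds the sum of the conditional relative entropies by $\Lambda^2/2$. By the chain rule and Pinsker's inequality, the stopped laws are within $\Lambda/2$ in total variation. Removing the stopping adds at most $\mathbb P_0(\text{not admissible})$. $\square$

### Proof of Theorem 2

Take $q=n-1$ and $b(\theta)=\theta U$, with $U$ uniform on $[-1,1]^q$. The design points $(x_j,\theta_j)$ are fixed. If $\theta_j\ne\theta_l$, the coordinates of $y_j-y_l$ on the torus are independent, with densities at most $2/|\theta_j-\theta_l|$. Therefore
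$$\mathbb P\big(|y_j-y_l|\le\nu|\theta_j-\theta_l|\big)\le(4\nu)^q.$$
Choose $\nu=\frac14(4N^2)^{-1/q}$. With probability at least $3/4$, every pair satisfies $|\theta_j-\theta_l|\le|y_j-y_l|/\nu$.

Take $\lambda_1\in(\nu h/2,\nu h]$ and $\lambda_{i+1}=\lambda_i/2$. On the event above, the values $z_j=a(\theta_j)$ are admissible with $\Delta_0=h^{k+1}$ and $\Delta_i=2h^k\lambda_i/\nu$. Since $\alpha<1$,
$$\Lambda^2\le CNh^{2k}\nu^{-2}\sum_i\lambda_i^{2-2\alpha}\le CN^{1+4\alpha/q}\,h^{2(k+1-\alpha)}.$$
Let $h$ be a small constant times $N^{-(1+4\alpha/q)/(2(k+1-\alpha))}$, so that $\Lambda\le1/2$. Lemma 1, applied conditionally on $U$, bounds the total variation distance by $1/2$. Hence $R_N^{\mathrm{non}}\ge ch^k$.

The exponent is below $1/2$ exactly when $4k\alpha<(1-\alpha)(n-1)$. Taking $\alpha$ close to $\beta$ gives the last assertion. $\square$

### Proof of Theorem 3

Take $q=1$. Let $t_1\in(N^{-2}/2,N^{-2}]$ be a power of $2$, and put
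$$t_{i+1}=t_i^2,\qquad\lambda_i=t_i^{k+8}.$$
The condition on $\alpha$ gives $\lambda_i^\alpha\ge t_i^{1/8}$.

For each $i$, divide $\Theta$ into $2/t_i$ consecutive open intervals $I$ of length $t_i$. Let the variables $U_{i,I}$ be independent and uniform on $\{0,\lambda_i,\dots,(t_i^{-3}-1)\lambda_i\}$, and set
$$b(\theta)=\sum_i\sum_IU_{i,I}\,S\Big(\frac{\theta-\inf I}{t_i}\Big).$$
At each $\theta$, at most one term per level has a nonzero derivative. The derivatives of $b$ of orders $1,\dots,k+1$ are therefore bounded by $C\sum_it_i^4$, which is at most $1$ for large $N$.

*Step 1: a method cannot align runs across an unvisited interval.* Work under $\sigma=0$ and fix $(i,I)$. Stop the method if it requests a parameter in $I$. Let $\mathcal C$ be the event that, before stopping, it makes a run to the left of $I$ and a run to the right of $I$ whose points $y$ are within $2\lambda_i$ of each other. We claim that
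$$\mathbb P(\mathcal C\cap\mathcal G)\le Ct_i^{3/2}. \tag{16}$$

Write $W=W_{<i}+W_{\ge i}$ and $U=U_{i,I}$. Condition on all other step heights and on the levels below $i$, which we may assume satisfy (15). For $i\ge2$ and large $N$, we then have $\operatorname{Lip}(W_{<i})\le1/\lambda_{i-1}=\lambda_i^{-1/2}$. For $i=1$ the same bound is trivial. A left run has $y=\tilde y$ and a right run has $y=\tilde y+U$, where $\tilde y$ is a function of the requested point that does not involve $U$. We modify the experiment twice.

First, answer right runs using an independent copy $W'_{\ge i}$ in place of $W_{\ge i}$. Values of $W_{\ge i}$ at points more than $2\lambda_i$ apart involve disjoint sets of normal variables. Given $U$, the conditional laws of successive answers are thus unchanged until $\mathcal C$ occurs, so the probability of $\mathcal C$ is unchanged. Moreover, $U$ is a multiple of every mesh $\lambda_l$ with $l\ge i$, so $W'_{\ge i}(\cdot+U)$ has the same law as $W'_{\ge i}$. We may therefore take the right answers to be
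$$W_{<i}(\tilde y+U)+W'_{\ge i}(\tilde y).$$

Second, replace $W_{<i}(\tilde y+U)$ by $W_{<i}(\tilde y)$. The difference $z(\tilde y)$ of these two functions satisfies
$$|z|\le t_i^{-3}\lambda_i^{1/2}\le t_i^2.$$
For $l\ge i$, it varies by at most $4\lambda_l\lambda_i^{-1/2}\le4t_l^5$ over distances up to $2\lambda_l$. Condition also on $U$ and on the field used for left runs, and apply Lemma 1 to $W'_{\ge i}$. Every sequence is admissible with these bounds. Since $N\le t_i^{-1/2}$,
$$\Lambda^2\le CN\Big(t_i^{4-1/4}+\sum_{l\ge i}t_l^{10-1/2}\Big)\le Ct_i^3.$$
This modification changes the probability of $\mathcal C$ by at most $Ct_i^{3/2}$.

In the final experiment, the answers and the requested points are independent of $U$. For each pair of runs, at most five values of $U$ produce $\mathcal C$. Its probability is therefore at most $5N^2t_i^3\le5t_i^2$. This proves (16).

*Step 2: the signal stays hidden.* Suppose that two runs satisfy $|y_j-y_l|\le2\lambda_i$ and $|\theta_j-\theta_l|>(N+2)t_i$. More than $N$ intervals of level $i$ lie between their parameters. One of these is never visited, and the corresponding event $\mathcal C$ occurs. By (16), the probability under $\sigma=0$ that such a pair exists for some $i$ is at most
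$$\mathbb P(\mathcal G^c)+C\sum_it_i^{1/2}=o(1).$$
Outside this event, the values $z_j=a(\theta_j)$ are admissible with $\Delta_0=h^{k+1}$ and $\Delta_i=h^k(N+2)t_i$. For these bounds,
$$\Lambda^2\le CNh^{2k+2}\lambda_1^{-2\alpha}+Ch^{2k}N^3\sum_it_i^{3/2}\le CN^{1+4(k+8)\alpha}h^{2k+2}+Ch^{2k}.$$
Let $h$ be a small constant times $N^{-(1+4(k+8)\alpha)/(2k+2)}$. Apply Lemma 1 conditionally on $b$ and average over $b$. The total variation distance is at most $1/2$ for large $N$, so $R_N\ge ch^k$.

If $4k(k+8)\beta<1$, choose $\alpha>\beta$ with $4k(k+8)\alpha<1$. This choice is permitted because $k\ge2$, and it makes the exponent smaller than $1/2$. An unbiased estimator with uniformly bounded variance and expected cost would give $R_N=O(N^{-1/2})$ by averaging, so no such estimator exists. $\square$
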